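# THE ATTAINABLE ALMOST SURE CONVERGENCE RATES OF DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which rates of convergence, in the uniform norm or the $L^1$ norm, an arbitrary estimate can attain almost surely at every fixed density of a family. Under a common moment condition, a family of uniformly continuous densities admits a rate in the uniform norm if and only if it has a common modulus of continuity. For every family closed under countable mixtures, a rate attained at each fixed density can be attained uniformly. For such families, minimax lower bounds also hold at one fixed density for all large $n$. If the minimax $L^1$ error is at least $cn^{-\alpha}$, $0<\alpha<1/2$, then for every estimate and every $\varepsilon>0$ some density of the family satisfies

$$\|T_n-f\|_1\geqslant n^{-\alpha}(\log n)^{-(1-\alpha)-\varepsilon}\quad\text{a.s. for all large } n,$$

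and in general $\varepsilon$ cannot be $0$. The same bound holds in the uniform norm, with $2(1-\alpha)$ in place of $1-\alpha$, if the family is also translation invariant.

## §1. Introduction

Let $X_1,X_2,\dots$ be independent observations with density $f$ on $R^d$. The kernel estimate of $f$ is

$$\hat f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).\tag{1}$$

For $d=1$, Yang [1] proved two complementary theorems. The first assumes his $\lambda$-condition, that the averages of $f$ over intervals of radius $a$ differ from $f$ uniformly by $O(a^\lambda)$, where $0<\lambda\leqslant2$. It gives the almost sure uniform rate $(\log n/n)^{\lambda/(1+2\lambda)}$ for suitable kernels and bandwidths. The second shows that under uniform continuity alone, the error of a kernel estimate can exceed any prescribed null sequence, almost surely and for all large $n$.

Both theorems concern one fixed density. A minimax lower bound, such as that of Stone [2], does not have this form, because its unfavourable density changes with $n$. Three questions remain. Which conditions on $f$ make a rate possible, for any estimate at all? Can a rate that holds at each fixed density be faster than the minimax rate? When does a lower bound hold at a fixed density for all large $n$?

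To our knowledge, lower bounds at a fixed density have so far been proved class by class. Devroye [3] showed that every estimate has arbitrarily slow $L^1$ risk along a subsequence. Birgé [4] obtained this for all $n$ (see also [5]), using the densities on $[0,1]$ bounded by $2$. Antos, Györfi and Kohler [6] proved subsequence bounds for Hölder regression functions. On the other hand, Brown, Low and Zhao [7] showed that a nonparametric estimate can be superefficient at every point. In classification and regression, the best rates at a fixed distribution can differ greatly from the minimax rates [8, 9]. In this paper we answer the first question under a moment condition, and the other two for every family closed under countable mixtures.

We begin with some definitions. Throughout, $\|\cdot\|$ is either the uniform norm or the $L^1$ norm. In the first case, all densities are assumed uniformly continuous. An *estimate* is a sequence of functions $T_n$ depending on $X_1,\dots,X_n$ and on an independent random seed, such that its distances to the relevant densities are finite and measurable. It may be designed for the family $\mathscr F$ under study.

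Let $r_n>0$ and $r_n\to0$. We call $r_n$ an *individual rate* for $\mathscr F$ if some estimate satisfies $\|T_n-f\|=O(r_n)$ a.s. for every $f\in\mathscr F$. We call it a *uniform rate* if, for some estimate and some $C$,

$$P_f\big(\|T_n-f\|\leqslant Cr_n\text{ for all }n\big)\geqslant3/4\quad\text{for every }f\in\mathscr F.\tag{2}$$

An *$N$-list* is a set of $N$ estimates $T^1,\dots,T^N$ computed from the same observations. Let $M(m,N)$ be the infimum of those $r$ for which some $N$-list, computed from $m$ observations, satisfies

$$P_f\big(\min_i\|T^i-f\|\leqslant r\big)\geqslant3/4\quad\text{for every }f\in\mathscr F.$$

It is nonincreasing in $m$ and in $N$. The number $M_n=M(n,1)$ is the *minimax error*.

We call $\mathscr F$ *$\sigma$-convex* if it contains all countable mixtures $\sum p_jf_j$ of its members. Every convex family closed in $L^1$ is $\sigma$-convex. Examples are Hölder, Sobolev and Besov balls, the monotone densities on an interval, and Yang's class with a fixed constant. A $\sigma$-convex family is bounded in norm, since otherwise it would contain an unbounded mixture.

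**Theorem 1.** *Consider the uniform norm. Suppose that for some Borel function $W\geqslant0$, with $W(x)\to\infty$ as $|x|\to\infty$, we have $\int Wf<\infty$ for every $f\in\mathscr F$. Then the following are equivalent.*

*(a) $\mathscr F$ has an individual rate.*

*(b) There is a nondecreasing $\omega>0$ on $(0,\infty)$, with $\omega(0+)=0$, such that each $f\in\mathscr F$ satisfies $|f(x)-f(y)|\leqslant C_f\,\omega(|x-y|)$ for all $x\neq y$.*

*(c) The estimate (1), with $h_n=n^{-1/(4d)}$ and any bounded, radially nonincreasing density $K$, attains an individual rate on $\mathscr F$.*

Thus, under the moment condition, every assumption that yields a rate implies a smoothness assumption. The next two theorems hold in both norms and need no moment condition.

**Theorem 2.** *(i) A sequence $r_n$ is an individual rate for $\mathscr F$ if and only if $\mathscr F$ is a countable union of families for each of which it is a uniform rate.*

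*(ii) If $\mathscr F$ is $\sigma$-convex, every individual rate is a uniform rate. In particular, $M_n=O(r_n)$.*

*(iii) For any $\mathscr F$, $r_n$ is an individual rate if $M_{\lceil n/(40\log\log n)\rceil}=O(r_n)$.*

Our main result concerns lower bounds for all large $n$. Here the minimax error is not the right quantity in general, because an estimate can try a different guess at each $n$. The right quantity is the error of lists.

**Theorem 3.** *Let $\mathscr F$ be $\sigma$-convex.*

*(i) Let $\varepsilon>0$ and $w_n=(\log n)^{-1-\varepsilon}$. There are $c>0$ and a probability distribution $\Pi$ on $\mathscr F$ such that, for every estimate and $\Pi$-almost every $f$,*

$$\|T_n-f\|\geqslant c\,w_n\,M\big(\lceil w_nn\rceil,\lceil n\log^3n\rceil\big)\quad\text{a.s. for all large }n.\tag{3}$$

*(ii) Let $\beta=\limsup_n\log(1/M(n,n))/\log n$. If $0<b<\beta$, some estimate satisfies $\|T_n-f\|\leqslant n^{-b}$ infinitely often, a.s., for every $f\in\mathscr F$. If $b>\beta$, then for every estimate some $f\in\mathscr F$ satisfies $\|T_n-f\|>n^{-b}$ a.s. for all large $n$.*

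**Corollary 1.** *Let $\mathscr F$ be $\sigma$-convex, with $M_n\geqslant cn^{-\alpha}$ for all $n$, where $c>0$ and $0<\alpha<1/2$. In the $L^1$ norm put $\kappa=1$. In the uniform norm assume that $\mathscr F$ is translation invariant, and put $\kappa=2$. Then for every $\varepsilon>0$ and every estimate, some $f\in\mathscr F$ satisfies*

$$\|T_n-f\|\geqslant n^{-\alpha}(\log n)^{-\kappa(1-\alpha)-\varepsilon}\quad\text{a.s. for all large }n.$$

*In the $L^1$ norm the exponent is sharp. For each $\alpha$ there are such a family and an estimate with $\liminf n^\alpha(\log n)^{1-\alpha}\|T_n-f\|_1=0$ a.s. for every $f\in\mathscr F$.*

**Corollary 2.** *Let $\mathscr F$ be $\sigma$-convex. In the uniform norm, assume also the moment condition of Theorem 1. If $\mathscr F$ is relatively compact, the kernel estimate of Theorem 1 attains an individual rate. Otherwise, for every $r_n\to0$ and every estimate, some $f\in\mathscr F$ satisfies $\|T_n-f\|\geqslant r_n$ a.s. for all large $n$.*

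Applied to the continuous densities supported in $[0,1]$ and bounded by $2$, Corollary 2 extends Yang's second theorem to all estimates. In $L^1$ it gives an almost sure form of Birgé's theorem on every $\sigma$-convex family that is not relatively compact. The monotone densities on $[0,1]$ and the normal location mixtures are two such families.

Several ideas come from elsewhere. Theorem 2(i) is analogous to the theorem of Benedek and Itai [10] on nonuniform learning, and its proof selects among closed sets in the manner of Dembo and Peres [11]. Theorem 2(ii) is a condensation of singularities argument, like Trojan's theorem for linear problems with exact information [12, Chapter 10]. Theorem 2(iii) is the usual majority argument. Lemma 4(i) uses Yatracos's minimum distance method [13], and Lemma 5 is of Assouad type.

## §2. The Proof of Theorem 1

Call $\mathscr F$ *equi-integrable* if for each $\eta>0$ there is an integrable $\varphi\geqslant0$ with $\int(f-\varphi)_+\leqslant\eta$ for all $f\in\mathscr F$.

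**Lemma 1.** *If $\mathscr F$ is equi-integrable and $\inf_{m,N}M(m,N)=0$, then $\mathscr F$ is totally bounded.*

*Proof.* Given $r>0$, take $m,N$ with $M(m,N)<r$ and a corresponding list. Let $E_f$ be the event that some member of the list is within $r$ of $f$. Choose $\varphi$ for $\eta=1/(4m)$, and let $\nu$ be the product of the measure $\varphi^{\otimes m}dx$ with the law of the seed.

The function $f^{\otimes m}-\min(f,\varphi)^{\otimes m}$ is nonnegative and has integral at most $1/4$. Hence $\nu(E_f)\geqslant1/2$. If $f$ ranges over a set whose mutual distances exceed $2r$, each point lies in at most $N$ of the events $E_f$. Such a set therefore has at most $2N\|\varphi\|_1^m$ elements. ∎

Now we prove Theorem 1. Suppose (a) holds for an estimate $T$. Let $\mathscr F_j$ consist of those $f\in\mathscr F$ which satisfy $\|f\|\leqslant j$, $\int Wf\leqslant j$, and (2) with $C=j$. These families cover $\mathscr F$. Each is equi-integrable, as we see by taking for $\varphi$ the indicator of a large cube multiplied by $j$.

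By Lemma 1, $\mathscr F_j$ is totally bounded. It therefore has a common modulus of continuity $\omega_j\leqslant j$ with $\omega_j(0+)=0$. Then (b) holds with

$$\omega(\delta)=\delta+\sum_j2^{-j}\min(1,\omega_j(\delta)).$$

Suppose (b) holds, and let $P_n$ be the empirical measure. As in [1], write $K$ as the integral of the indicators of its level sets, which are balls. The Vapnik–Chervonenkis inequality gives

$$\|\hat f_n-E\hat f_n\|\leqslant K(0)h_n^{-d}\sup_{B\text{ a ball}}|P_n(B)-P_f(B)|=O(n^{-1/5})\quad\text{a.s.}$$

The bias is $O\big(\int K(y)\min(1,\omega(h_n|y|))\,dy\big)$. This integral does not depend on $f$ and tends to $0$, so (c) holds. Clearly (c) implies (a). ∎

## §3. The Proof of Theorem 2

**Part (i).** If $T$ attains the individual rate $r_n$, the families defined by (2) with $C=1,2,\dots$ cover $\mathscr F$. For the converse, let $\mathscr F=\bigcup\mathscr F_j$, where $r_n$ is a uniform rate on each $\mathscr F_j$.

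*Step 1. We may assume that $\mathscr F_j$ is closed in $L^1$.* Let $T$ and $C$ satisfy (2) on $\mathscr F_j$, and let $g_k\in\mathscr F_j$ tend to $f$ in $L^1$. For fixed $n$, the laws of $(X_1,\dots,X_n)$ converge in total variation. So for large $k,l$ the events $\{\|T_n-g_k\|\leqslant Cr_n\}$ and $\{\|T_n-g_l\|\leqslant Cr_n\}$ intersect.

Hence $(g_k)$ is a Cauchy sequence for $\|\cdot\|$, and $\|g_k-f\|\to0$. Passing to the limit over each finite range of $n$ gives (2) for $f$, with $C+1$ in place of $C$.

*Step 2. There are estimates $S_n^j$ with values in $\mathscr F_j$, and constants $C_j$, such that for each $f\in\mathscr F_j$,*

$$\|S^j_n-f\|\leqslant C_jr_n\quad\text{a.s. for all large }n.$$

Let $T$ and $C$ satisfy (2) on $\mathscr F_j$. Given the sample, let $Q_n$ denote probability over the seed and over a uniform random permutation of $X_1,\dots,X_n$, to which $T_n$ is then applied.

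Let $\chi$ be the conditional probability of the event in (2), given the whole sequence of observations. Let $\chi_n$ be the average of $\chi$ over permutations of the first $n$ coordinates. Reverse martingale convergence and the Hewitt–Savage law give $\chi_n\to E\chi\geqslant3/4$ a.s. Therefore, eventually,

$$Q_n(\|T_n-f\|\leqslant Cr_n)\geqslant\chi_n>1/2.$$

Let $S_n^j$ be the first member $g$ of a dense sequence in $\mathscr F_j$ with $Q_n(\|T_n-g\|\leqslant(C+1)r_n)>1/2$. If there is none, take the first member of the sequence. Two events of probability greater than $1/2$ intersect, so $C_j=2C+1$ works.

*Step 3. Selection of $j$.* Let $(\varphi_i)$ be dense in $L^1$. Put $n'=\lfloor n/2\rfloor$, and let $\mu_n$ be the empirical measure of $X_{n'+1},\dots,X_n$. For $i,j,l\leqslant n$ set

$$A=A_{ijl}=\{\varphi_i>S^j_{n'}\}\cap[-l,l]^d.$$

Reject $j$ at time $n$ if, for some $i,l\leqslant n$,

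$$\mu_n(A)-\int_AS^j_{n'}>(2l)^dC_jr_{n'}+n^{-1/3}.$$

Apply Hoeffding's inequality conditionally on the first $n'$ observations. By the Borel–Cantelli lemma, a.s. for large $n$, all these sets satisfy $|\mu_n(A)-\int_Af|\leqslant n^{-1/3}$. Hence, if $f\in\mathscr F_j$, then $j$ is rejected only finitely often.

If $f\notin\mathscr F_j$, let $\eta>0$ be its $L^1$ distance from $\mathscr F_j$. Fix $i$ and $l$ such that $\|\varphi_i-f\|_1<\eta/16$ and $f$ has mass less than $\eta/16$ outside $[-l,l]^d$. Since $\int(f-S^j_{n'})_+\geqslant\eta/2$, we get

$$\int_A(f-S^j_{n'})\geqslant\eta/2-3\eta/16.$$

So $j$ is rejected for all large $n$.

Finally, output $S_n^j$ for the least $j\leqslant n$ that is not rejected, and output $0$ if there is none. Eventually this is the least $j$ with $f\in\mathscr F_j$. This proves (i).

**Part (ii).** Suppose $T$ attains the individual rate $r_n$, but $r_n$ is not a uniform rate. Put

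$$O_j=\big\{g\in\mathscr F:\ P_g\big(\sup_n\|T_n-g\|/r_n>j\big)>1/4\big\}.$$

This set is relatively open for the norm $\|\cdot\|+\|\cdot\|_1$. Indeed, the strict inequalities persist if the supremum is restricted to a long finite range and $j$ is slightly increased.

Fix $g\in\mathscr F$ and $0<\delta<1$. Given a sample from $f$, replace each observation independently, with probability $1-\delta$, by a draw from $g$. The result is a sample from $(1-\delta)g+\delta f$. Apply $T$ to it, and estimate $f$ by $(T_n-(1-\delta)g)/\delta$. This estimate must violate (2) with $C=j/\delta$. Hence

$$(1-\delta)g+\delta f\in O_j\quad\text{for some }f\in\mathscr F.$$

Starting from any $g_0\in\mathscr F$, we can thus choose successively $g_j=(1-\delta_j)g_{j-1}+\delta_jf_j\in O_j$. Since $\mathscr F$ is bounded and $O_j$ is open, we can let $\delta_j$ decrease so fast that the limit $g$ belongs to every $O_j$. This limit is a countable mixture of $g_0,f_1,f_2,\dots$, so it lies in $\mathscr F$. But $P_g(\sup_n\|T_n-g\|/r_n=\infty)\geqslant1/4$, a contradiction.

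**Part (iii).** For $2^k\leqslant n<2^{k+1}$, divide the first $2^k$ observations into $\lceil16\log k\rceil$ groups of equal size $m$, discarding any remainder. For large $k$ we have $m\geqslant\lceil n/(40\log\log n)\rceil$. Let $r=M_m+\min_{2^k\leqslant n<2^{k+1}}r_n$.

From each group compute an estimate that is within $r$ of $f$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them succeed, except with probability $k^{-2}$. In that case, some member of a dense sequence in $\mathscr F$ is within $2r$ of more than half of them, and the first such member is within $3r$ of $f$. The Borel–Cantelli lemma completes the proof. ∎

## §4. The Proof of Theorem 3

We use the minimax theorem of decision theory in the following form (see [14, Chapter 2]). Consider a dominated family of distributions on a Euclidean space, a compact metric space of actions, and a bounded loss that is lower semicontinuous in the action. Then some randomized rule has maximal risk equal to the supremum of the Bayes risks over finitely supported priors.

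We also use Chernoff's bound: a binomial variable with mean at most $m/2$ exceeds $m$ with probability at most $e^{-m/6}$.

**Lemma 2.** *Let $\mathscr F$ be bounded and $0<3\rho<M(m,N)$. There is a prior $\pi$ with finite support $S\subset\mathscr F$ that has the following property. Let $g$ have law $\pi$, and let $Y$ be a sample of size $m$ from $g$. Then any $N$ subsets of $S$ of diameter at most $\rho$, chosen measurably from $Y$, cover $g$ with probability less than $3/4$.*

*Proof.* In the uniform norm, let $\mathscr A$ be a closed ball of $L^\infty$ containing $\mathscr F$, with the weak* topology. In the $L^1$ norm, let $\mathscr A$ be the set of positive measures of mass at most $1$, with the vague topology, and extend the norm by total variation. In both cases $\mathscr A$ is compact and metrizable, and $a\mapsto\|a-f\|$ is lower semicontinuous. So the loss $1\{\min_i\|a_i-f\|>\rho\}$ is lower semicontinuous on $\mathscr A^N$.

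Suppose the lemma fails. Choosing one point from each subset shows that every finitely supported prior has Bayes risk at most $1/4$. Hence some randomized rule has risk at most $1/4$ for all $f$. Replace each $a_i$ by the first member of a dense sequence in $\mathscr F$ within $2\rho$ of it, when there is one. This gives $M(m,N)\leqslant3\rho$, a contradiction. ∎

The next lemma places hard priors for all sample sizes inside a single density. It separates two ways in which an estimate may be lucky: the data may happen to be informative, or one of many guesses may happen to be right. A few independent copies of each prior remove the first, and long lists remove the second.

**Lemma 3.** *Let $\mathscr F$ be $\sigma$-convex and put $L_k=\lceil8\log(k+1)\rceil$. Suppose that positive integers $n_k,m_k,N_k$ and positive numbers $v_k,\rho_k$ satisfy*

$$\sum_kL_kv_k\leqslant1,\qquad m_k\geqslant2v_kn_k,\qquad\sum_kL_ke^{-m_k/6}<\infty,$$

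$$N_k\geqslant k^2L_kn_k,\qquad3\rho_k<M(m_k,N_k).$$

*Then there is a distribution $\Pi$ on $\mathscr F$ such that, for every estimate and $\Pi$-almost every $f$,*

$$\min_{n\leqslant n_k}\|T_n-f\|>v_k\rho_k/2\quad\text{a.s. for all large }k.$$

*Proof.* Let $\pi_k$ be the prior of Lemma 2 for $(m_k,N_k,\rho_k)$, and let $S_k$ be its support. Take independent $g_{kl}$, $k\geqslant1$, $l\leqslant L_k$, where $g_{kl}$ has law $\pi_k$. Fix $g_0\in\mathscr F$, and let $\Pi$ be the law of

$$f=\sum_k\sum_{l\leqslant L_k}v_kg_{kl}+\Big(1-\sum_kL_kv_k\Big)g_0.$$

We generate the sample as follows. Each component supplies its own independent sequence of observations. Each $X_i$ receives an independent label, distributed according to the mixture weights, and takes the next unused observation of that component.

Fix $k$. Let $E$ be the event that some label $(k,l)$ occurs more than $m_k$ times among the first $n_k$ labels. Then $P(E)\leqslant L_ke^{-m_k/6}$. Let $Y_l$ consist of the first $m_k$ observations of component $(k,l)$.

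Given $Y_l$, choose successively $N_k$ disjoint subsets of $S_k$ of diameter at most $\rho_k$, each of greatest posterior mass among the subsets of what remains. Let $D(Y_l)$ be their union. By Lemma 2 and independence,

$$P\big(g_{kl}\in D(Y_l)\text{ for all }l\leqslant L_k\big)\leqslant(3/4)^{L_k}\leqslant(k+1)^{-2}.\tag{4}$$

Moreover, each subset of $S_k\setminus D(Y_l)$ of diameter at most $\rho_k$ has posterior mass at most $1/N_k$. This is because its mass is at most that of each of the $N_k$ disjoint chosen sets.

Now fix $l$. Condition on $Y_l$, on the labels and the seed, and on all the other components together with their observations. The conditional law of $g_{kl}$ is its posterior given $Y_l$. Outside $E$, the conditioning determines $T_1,\dots,T_{n_k}$, and it always determines $f-v_kg_{kl}$. For each $n\leqslant n_k$, the inequality $\|T_n-f\|\leqslant v_k\rho_k/2$ therefore confines $g_{kl}$ to a fixed set of diameter at most $\rho_k$. Hence

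$$P\Big(E^c,\ g_{kl}\notin D(Y_l),\ \min_{n\leqslant n_k}\|T_n-f\|\leqslant v_k\rho_k/2\Big)\leqslant n_k/N_k.\tag{5}$$

Summing (5) over $l$ and using (4), we obtain

$$P\Big(\min_{n\leqslant n_k}\|T_n-f\|\leqslant v_k\rho_k/2\Big)\leqslant L_ke^{-m_k/6}+2k^{-2}.$$

These probabilities are summable. The Borel–Cantelli lemma and Fubini's theorem give the result. ∎

Now we prove Theorem 3(i). We may assume that every $M(m,N)$ is positive, since otherwise the right side of (3) eventually vanishes. Take

$$n_k=2^k,\quad v_k=c_0k^{-1-\varepsilon},\quad m_k=\lceil2v_k2^k\rceil,\quad N_k=k^2L_k2^k,\quad\rho_k=M(m_k,N_k)/4,$$

where $c_0\leqslant1/4$ is so small that $\sum L_kv_k\leqslant1$. For large $k$ and $2^{k-1}<n\leqslant2^k$ we have

$$m_k\leqslant\lceil w_nn\rceil,\qquad N_k\leqslant n\log^3n,\qquad v_k\geqslant c'w_n,$$

with $c'>0$ independent of $n$. Lemma 3 and the monotonicity of $M$ give (3).

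For (ii), suppose first that $b>b'>\beta$. Then $M(n,n)\geqslant n^{-b'}$ for all large $n$. The right side of (3) is at least $cw_n\lceil n\log^3n\rceil^{-b'}$, which eventually exceeds $n^{-b}$.

Suppose next that $0<b<b'<\beta$. Choose increasing integers $a_k$ with

$$M(a_k,a_k)<a_k^{-b'}\quad\text{and}\quad s_k:=2\sum_{j<k}a_j\leqslant a_k.$$

From the observations numbered $s_k+1,\dots,s_k+a_k$, and a fresh seed, compute an $a_k$-list that has a member within $a_k^{-b'}$ of $f$ with probability at least $3/4$. Output its members one by one at the next $a_k$ times, all of which are at most $3a_k$. The lists are independent, so a.s. infinitely many of them succeed. Since $a_k^{-b'}\leqslant(3a_k)^{-b}$ for large $k$, the proof is complete. ∎

## §5. The Proofs of the Corollaries

We first compare lists with single estimates.

**Lemma 4.** *(i) In the $L^1$ norm there is an absolute constant $C$ such that, for every family,*

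$$M_{3m}\leqslant3M(m,N)+C\sqrt{\log(2N)/m}.$$

*(ii) In the uniform norm, let $\mathscr F$ be bounded, convex and translation invariant. Put $L=\lceil4\log(4N)\rceil$. If $m\geqslant12L^2$, then*

$$M(m,N)\geqslant M_{\lceil2m/L\rceil}/(12L).$$

*Proof.* (i) Let $r>M(m,N)$. Two independent samples of size $m$ give functions $t_1,\dots,t_{2N}$ such that, with probability at least $15/16$, some $t_*$ among them is within $r$ of $f$. Put $s_{il}=\operatorname{sign}(t_i-t_l)$, and let $\mu$ be the empirical measure of a third sample. By Hoeffding's inequality, with probability at least $15/16$,

$$\Delta:=\max_{i,l}\Big|\int s_{il}\,d\mu-\int s_{il}f\Big|\leqslant\tfrac C2\sqrt{\log(2N)/m}.$$

Select the $t_j$ that minimizes $\max_{i,l}|\int s_{il}t_j-\int s_{il}\,d\mu|$. On both events the minimum is at most $r+\Delta$. Hence

$$\|t_j-t_*\|_1=\int s_{j*}(t_j-t_*)\leqslant2(r+\Delta),$$

and $\|t_j-f\|_1\leqslant3r+2\Delta$.

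(ii) Put $m'=\lceil2m/L\rceil$ and let $0<3\rho<M_{m'}$. Take $\pi$ and $S$ from Lemma 2 for $(m',1,\rho)$. Uniformly continuous densities vanish at infinity, so there is a ball $B$ outside which all members of $S$ are at most $\rho/(2L)$. Choose points $x_1,\dots,x_L$ such that the balls $x_l+B$ are disjoint, and let

$$G=\frac1L\sum_{l=1}^Lg_l(\cdot-x_l)\in\mathscr F,$$

where the $g_l$ are independent with law $\pi$.

If two such mixtures satisfy $\|G-G'\|\leqslant\rho/(2L)$, then $\|g_l-g_l'\|\leqslant\rho$ for every $l$. Outside $B$ this is clear. On $x_l+B$, the other components contribute at most $\rho/2$ to $L(G-G')$. Thus an inequality $\|T-G\|\leqslant\rho/(4L)$ confines each $g_l$ to a set of diameter at most $\rho$.

Generate $m$ observations from $G$ with labels, as in Lemma 3, and let $Y_l$ be the first $m'$ observations of component $l$. Except with probability $Le^{-m'/6}\leqslant1/4$, no label occurs more than $m'$ times. Let $s(Y_l)$ be the greatest posterior mass of a subset of $S$ of diameter at most $\rho$. Then $Es(Y_l)<3/4$.

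Given all the $Y_l$, the labels and the seed, the $g_l$ are independent. So any $N$-list has a member within $\rho/(4L)$ of $G$ with probability at most

$$\frac14+N\,E\prod_ls(Y_l)\leqslant\frac14+N(3/4)^L\leqslant\frac12.$$

Hence $M(m,N)\geqslant\rho/(4L)$. Let $3\rho$ increase to $M_{m'}$. ∎

**Lemma 5.** *Let $f_0,\dots,f_J$ be densities, and let $A_1,\dots,A_J$ be disjoint sets with $\int_{A_i}|f_i-f_0|\geqslant\eta>0$. Let $0<a\leqslant1$. Suppose that $\mathscr F$ is convex and contains $f_0$ and every $(1-a)f_0+af_i$. If $J\geqslant\max(8na,\,256/\eta^2)$, then $M_n\geqslant a\eta/8$ in the $L^1$ norm.*

*Proof.* Let

$$G=f_0+\frac aJ\sum_{i=1}^J\xi_i(f_i-f_0),$$

where the $\xi_i$ are independent and uniform on $\{0,1\}$. Then $G\in\mathscr F$. To sample from $G$, give each observation the label $i\geqslant1$ with probability $a/J$, and the label $0$ otherwise. Draw it from $f_i$ if $i\geqslant1$ and $\xi_i=1$, and from $f_0$ otherwise.

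By Markov's inequality, with probability at least $3/4$, at least $J/2$ of the labels $i\geqslant1$ do not occur. Condition on the sample, the seed, the labels, and the $\xi_i$ of the labels that occur. The other $\xi_i$ are still independent and uniform.

For each absent label, the conditional mean of $\int_{A_i}|T_n-G|$ is at least $a\eta/(2J)$. So, when at least $J/2$ labels are absent, $\|T_n-G\|_1$ has conditional mean at least $a\eta/4$. Its conditional variance is at most $a^2/J$, by the Efron–Stein inequality. Chebyshev's inequality now gives

$$P(\|T_n-G\|_1\leqslant a\eta/8)\leqslant\frac14+\frac{64}{J\eta^2}\leqslant\frac12.\qquad∎$$

**Proof of Corollary 1.** Put $m=\lceil w_nn\rceil$ and $N=\lceil n\log^3n\rceil$. Since $\alpha<1/2$, Lemma 4 gives, for large $n$,

$$M(m,N)\geqslant c'm^{-\alpha}(\log n)^{-(\kappa-1)(1-\alpha)}.$$

Substituting in (3) yields the lower bound $c''n^{-\alpha}(\log n)^{-(\kappa+\varepsilon)(1-\alpha)}$. This exceeds the asserted bound for large $n$.

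For sharpness take $d=1$. For $j\geqslant1$, divide $[j,j+1)$ into $J_j=\lceil2^{j(1-\alpha)}\rceil$ equal cells, and regard $[0,1)$ as one further cell. Let $\mathscr F$ consist of the densities on $[0,\infty)$ that are constant on each cell and satisfy

$$\sum_{j\geqslant1}p_j\leqslant1,\qquad\text{where}\quad p_j=2^{j\alpha}\int_j^{j+1}f.$$

This family is $\sigma$-convex. Take the least $j$ with $2^j\geqslant8n$ and $J_j\geqslant256$. Apply Lemma 5 with $a=2^{-j\alpha}$, $\eta=1$, $f_0$ uniform on $[0,1)$, and $f_i$ uniform on the $i$-th cell of $[j,j+1)$. It gives $M_n\geqslant cn^{-\alpha}$.

The histogram $T_n$ on these cells satisfies

$$E\|T_n-f\|_1\leqslant n^{-1/2}+\sum_j\min\Big(2p_j2^{-j\alpha},\ \sqrt{2p_j2^{j(1-2\alpha)}/n}\Big).\tag{6}$$

Put $\gamma=\min(\alpha,1-2\alpha)/2$ and

$$u_k=k^{-2}+\sum_jp_j2^{-\gamma|j-k|}.$$

Then $\sum u_k<\infty$, so $\liminf ku_k=0$. Also $p_j\leqslant u_k2^{\gamma|j-k|}$.

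Take $n=\lceil2^k/u_k\rceil$. In (6), use the first entry of the minimum for $j\geqslant k$ and the second for $j<k$. Both sums are geometric, and

$$E\|T_n-f\|_1=O(u_k2^{-k\alpha})=O(u_k^{1-\alpha}n^{-\alpha}).$$

Since $\log n\sim k\log2$, it follows that $\liminf n^\alpha(\log n)^{1-\alpha}E\|T_n-f\|_1=0$. Fatou's lemma gives the almost sure statement. ∎

**Proof of Corollary 2.** Suppose $\mathscr F$ is relatively compact. In the uniform norm it is equicontinuous, and Theorem 1 applies.

In the $L^1$ norm, $E_f\|\hat f_n-f\|_1\to0$ for every density $f$, by [15]. A maximal coupling of the observations shows that this expectation is a 2-Lipschitz function of $f$. So the convergence is uniform on $\mathscr F$. By the bounded differences inequality, the error differs from its mean by $O(\sqrt{\log n/n})$ a.s. This gives an individual rate.

Suppose now that $\mathscr F$ is not relatively compact. We claim that

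$$\inf_{m,N}M(m,N)>0.\tag{7}$$

If $\mathscr F$ is equi-integrable, this follows from Lemma 1. In the uniform norm that is always the case, because $\sigma$-convexity forces both $\sup\|f\|$ and $\sup\int Wf$ to be finite.

In the remaining $L^1$ case we use a standard form of the Dunford–Pettis criterion [16, Chapter VII]. A family of densities that is not equi-integrable has members $f_i$ for which there are disjoint sets $A_i$ with $\inf_i\int_{A_i}f_i>0$. For any fixed $f_0\in\mathscr F$ we have $\int_{A_i}f_0\to0$. Lemma 5 with $a=1$ therefore gives $\inf_nM_n>0$. Letting $m\to\infty$ in Lemma 4(i) and using monotonicity, we get $M(m,N)\geqslant\inf_nM_n/3$ for all $m,N$. This proves (7).

Finally apply Lemma 3, with every $\rho_k$ equal to one quarter of the infimum in (7). Take $v_k=c2^{-k}$ with $c$ small. Choose increasing $n_k$ such that $r_n\leqslant v_{k+1}\rho_{k+1}/2$ for all $n>n_k$, and put $m_k=2n_k$ and $N_k=k^2L_kn_k$. Then, a.s. for large $k$ and $n_{k-1}<n\leqslant n_k$,

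$$\|T_n-f\|>v_k\rho_k/2\geqslant r_n.\qquad∎$$

**Remarks.**

1. The moment condition in Theorem 1 cannot be omitted. For $j\geqslant1$, let $g_j\leqslant3$ be a continuous density supported in $[j,j+1]$ with $g_j(j+2^{-j})=1$. Let $\mathscr F$ consist of all mixtures $\sum p_jg_j$. The estimate $\sum P_n([j,j+1))g_j$ has uniform error $O(\sqrt{\log n/n})$ a.s. Yet no $\omega$ satisfies (b), since we may take $p_j\geqslant\sqrt{\omega(2^{-j})}$ along a sparse sequence of $j$.

2. The restriction $\alpha<1/2$ in Corollary 1 is needed in the $L^1$ norm. On the segment joining two distinct densities, $M_n$ has order $n^{-1/2}$. A grid of $n$ points around a $\sqrt n$-consistent estimate gives $M(n,n)=O(n^{-3/2})$. By Theorem 3(ii), for each $b<3/2$ some estimate has error at most $n^{-b}$ infinitely often.

3. Theorem 2(ii) does not exclude superefficiency of the kind found in [7]. An estimate may have error $o(M_n)$ at every $f$. But on a $\sigma$-convex family, no single sequence $o(M_n)$ can bound the order of its error at all $f$.

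4. We have not determined whether $\kappa=2$ is the best value in the uniform norm. For particular families, a direct construction may lose fewer logarithms than Corollary 1.
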